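# A SHORT PROOF OF THE MULTIPLIER THEOREM FOR ELLIPTIC CONTROL PROBLEMS WITH POLYGONAL STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns linear-quadratic control of an $H^2$-regular elliptic system whose state is confined to a convex polygon. The polygon contains the origin and is described by one inequality per edge. We give a short proof of the theorem of Kunisch, Liang and Lu on Lagrange multipliers with and without the Slater condition. The multiplier is given by a formula, and its existence and uniqueness both follow from one pointwise inequality. Uniqueness holds without the Slater condition, and the multipliers of the penalized problems converge in the norm of the dual of $H^2\cap H_0^1$.

*Key words and phrases.* Optimal control, polygonal state constraints, Lagrange multipliers, Slater condition, semi-smooth Newton method.

## 1. Introduction

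For elliptic control problems with pointwise state constraints, the Slater condition yields Lagrange multipliers that are measures [3]. Penalization combined with Newton's method is a standard way to approximate them [6, 7]. Kunisch, Liang and Lu [8] developed this theory for the system

$$\Lambda y=u\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0, \tag{1.1}$$

whose state $y:\Omega\to\mathbb R^2$ must take its values in a polygon. Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded Lipschitz domain and $\Lambda$ is a linear second order elliptic operator. Given $\alpha>0$ and $y_d\in L^2(\Omega,\mathbb R^2)$, put

$$J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2 .$$

For $M\in\mathbb R^{m\times2}$, $\psi\in\mathbb R^m$ and $\gamma>0$, the constrained problem and its penalization are the following.

**Problem 1.1.** Minimize $J(y,u)$ subject to (1.1) and $My\le\psi$ in $\Omega$.

**Problem 1.2.** Minimize $J(y,u)+\frac\gamma2\|(My-\psi)^+\|^2$ subject to (1.1).

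Let $W=H^2\cap H_0^1$. Suppose that (1.1) is $H^2$-regular and that there is one inequality per edge (Assumption 2.1). The multiplier theorem of [8] then consists of three statements, numbered here as in the report version.

- **(a)** If $\psi\ge0$, Problem 1.1 has a multiplier in $(W^m)^*$ (Proposition 3.4).
- **(b)** Under the Slater condition $\psi>0$, it has a measure as multiplier, and the optimality system is uniquely solvable (Theorems 3.3 and 3.8).
- **(c)** As $\gamma\to\infty$, the states and adjoint states of Problem 1.2 converge strongly, and the multipliers converge weakly in $(W^m)^*$ (Theorem 4.1).

The difficulty is that the adjoint equation determines $M^T\lambda$ rather than the multiplier $\lambda$. In [8] the polygon and the domain are covered by pieces on which at most two constraints are active. A $2\times2$ block of $M$ is inverted on each piece, and the results are assembled by inclusion–exclusion or partitions of unity. Existence is proved twice: by subdifferential calculus in (b), and by uniform estimates and a limit in Problem 1.2 in (a).

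We instead invert one matrix, $MM^T+\operatorname{diag}(\psi-My^*)$, on all of $\overline\Omega$, where $y^*$ is the optimal state. This gives a formula for the multiplier, and (a) and (b) are checked directly from it. No localization, subdifferential calculus or penalization enters these proofs. Their analytic inputs are the projection theorem, the Sobolev embedding and, for (b), the Riesz representation theorem. The argument also gives uniqueness for every $\psi\ge0$ and norm convergence in (c).

The matrix comes from finite-dimensional optimization. Glad and Polak [4] use it, with squared slacks, to estimate multipliers, and Nie [9, Section 4] gives related multiplier formulas for polyhedra. Our contribution is to invert it in the algebra $H^2(\Omega)$, which gives Lemma 3.2. That lemma is an explicit form of the regularity and nondegeneracy conditions of abstract multiplier theory [2, 11], but no result of that theory is used. Pointwise affine constraints with linearly independent active gradients have also been studied in first order Sobolev spaces by Wachsmuth [10].

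Section 3 proves (a) and (b), and Section 4.1 proves (c). For completeness, Section 4.2 proves the remaining theorem of [8], on Newton's method, by the standard argument of [5, 7].

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\|\cdot\|_2$ for the norm of $H^2$. Inequalities, absolute values and positive parts of vectors are taken componentwise.

## 2. Preliminaries and Problem Setting

### 2.1. Problem Setting

Let $\vec W=W\times W$, let $M_i^T$ be the rows of $M$, and let $D=\{\eta\in\mathbb R^2:M\eta\le\psi\}$. The following setting, which is that of [8], is assumed throughout.

**Assumption 2.1.** The operator $\Lambda:\vec W\to L^2(\Omega,\mathbb R^2)$ is an isomorphism, and $\psi\ge0$. The polygon $D$ has nonempty interior, and its edges correspond one-to-one to the $m$ inequalities.

A point of $D$ lies on at most two edges, and two edges that meet are not parallel. Therefore

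$$\text{for each }\eta\in D,\text{ the vectors }M_i\text{ with }M_i^T\eta=\psi_i\text{ are linearly independent.} \tag{2.1}$$

*Remark 2.1.* The correspondence between rows and edges is used in [8] when consecutive rows are required to form an invertible matrix. If there are redundant rows, the existence statements below remain true: delete those rows and give them the multiplier zero. Uniqueness can then fail, since two copies of a row can share a multiplier.

Property (2.1) is the only geometry we use. The proofs therefore also apply to states in $\mathbb R^l$ whenever (2.1) holds.

### 2.2. Products in $H^2$

Since $n\le3$ and $\Omega$ is Lipschitz, $H^2(\Omega)$ embeds continuously in $C(\overline\Omega)$ and in $W^{1,4}(\Omega)$, see [1]. The space $W$ consists of the functions in $H^2$ that vanish on $\partial\Omega$. We recall a classical consequence.

**Lemma 2.2.** *For $f,g\in H^2(\Omega)$ one has $\|fg\|_2\le C\|f\|_2\|g\|_2$, and $fg\in W$ if $g\in W$. If $f>0$ on $\overline\Omega$, then $1/f\in H^2(\Omega)$.*

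*Proof.* The product and chain rules give

$$\partial_{ij}(fg)=f\,\partial_{ij}g+g\,\partial_{ij}f+\partial_if\,\partial_jg+\partial_jf\,\partial_ig,\qquad
\partial_{ij}\frac1f=\frac{2\,\partial_if\,\partial_jf}{f^3}-\frac{\partial_{ij}f}{f^2}.$$

The two embeddings bound every term in $L^2$, and likewise the derivatives of lower order. If $g$ vanishes on $\partial\Omega$, so does $fg$. □

## 3. First Order Optimality Condition

By Assumption 2.1, the inner product

$$a(y,z)=(y,z)+\alpha(\Lambda y,\Lambda z)$$

induces a norm on $\vec W$ equivalent to $\|\cdot\|_2$. Call $y\in\vec W$ *feasible* if $My\le\psi$.

**Theorem 3.1.** *Problem 1.1 has exactly one solution $(y^*,u^*)$. The state $y^*$ is the only feasible $y$ satisfying*

$$(y_d,v-y)-a(y,v-y)\le0\quad\text{for all feasible }v. \tag{3.1}$$

*Proof.* We have $J(y,\Lambda y)=\frac12a(y,y)-(y_d,y)+\frac12\|y_d\|^2$. The feasible set is closed and convex and contains $0$. The claim is therefore the projection theorem in the Hilbert space $(\vec W,a)$. □

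Define the slack $s$ and the functional $\ell\in\vec W^*$ by

$$s=\psi-My^*\ge0,\qquad \ell(z)=(y_d,z)-a(y^*,z).$$

If $Mz\le cs$ with $c\ge0$, then $y^*+z/(1+c)$ is feasible. Hence (3.1) gives

$$\ell(z)\le0\quad\text{whenever } z\in\vec W\text{ and } Mz\le cs\text{ for some constant }c\ge0. \tag{3.2}$$

### 3.1. Optimality System

We look for $y\in\vec W$, $u,p\in L^2(\Omega,\mathbb R^2)$ and $\lambda\in(W^m)^*$ with

$$\begin{cases}
\Lambda y=u,\qquad \alpha u=p,\\
(p,\Lambda z)+\langle\lambda,Mz\rangle=(y_d-y,z)\quad\text{for all }z\in\vec W,\\
\lambda\ge0,\qquad My\le\psi,\qquad\langle\lambda,\psi-My\rangle=0 .
\end{cases} \tag{3.3}$$

The last pairing needs a definition, since $\psi\notin W^m$ unless $\psi=0$. We extend a functional $\lambda\ge0$ to continuous functions $f\ge0$ by

$$\langle\lambda,f\rangle=\sup\{\langle\lambda,\phi\rangle:\phi\in W^m,\ \phi\le f\}.$$

This agrees with the duality pairing when $f\in W^m$. For feasible $y$, the last line of (3.3) is then equivalent to

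$$\langle\lambda,\phi\rangle\le0\quad\text{for all }\phi\in W^m\text{ with }\phi\le\psi-My. \tag{3.4}$$

Indeed, (3.4) implies $\lambda\ge0$ because every $\phi\le0$ is allowed, and the supremum is attained at $\phi=0$.

In [8] the pairing is evaluated as an integral when $\psi>0$, and as a limit of penalized pairings when $\psi\ge0$. Theorems 3.5 and 4.1 show that it vanishes in those senses as well.

The following lemma is the key step.

**Lemma 3.2.** *The formula*

$$R\phi=M^T\big(MM^T+\operatorname{diag}s\big)^{-1}\phi$$

*defines a bounded linear operator $R:W^m\to\vec W$. There is a constant $C$ such that*

$$|\phi-MR\phi|\le C\|\phi\|_2\;s\quad\text{on }\overline\Omega,\text{ for all }\phi\in W^m. \tag{3.5}$$

*Proof.* Put $A=MM^T+\operatorname{diag}s$. For $x\in\overline\Omega$ and $\xi\in\mathbb R^m$,

$$\xi^TA(x)\xi=(M^T\xi)\cdot(M^T\xi)+\sum_i s_i(x)\xi_i^2\ge0 .$$

If equality holds, then $\sum_i\xi_iM_i=0$, and $\xi_i=0$ unless $s_i(x)=0$. By (2.1) with $\eta=y^*(x)$, this forces $\xi=0$. Thus $\det A>0$ on $\overline\Omega$.

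By Cramer's rule and Lemma 2.2, the entries of $A^{-1}$ lie in $H^2$, and $\phi\mapsto w=A^{-1}\phi$ is bounded on $W^m$. So $R$ is bounded. Finally, $\phi-MR\phi=(\operatorname{diag}s)\,w$ and $\|w\|_\infty\le C\|\phi\|_2$. □

**Theorem 3.3.** *Let $p^*=\alpha u^*$, and define $\lambda^*\in(W^m)^*$ by*

$$\langle\lambda^*,\phi\rangle=\ell(R\phi). \tag{3.6}$$

*Then $(y^*,u^*,p^*,\lambda^*)$ solves (3.3).*

*Proof.* If $\phi\in W^m$ and $\phi\le s$, then $MR\phi\le(1+C\|\phi\|_2)s$ by (3.5). Hence $\ell(R\phi)\le0$ by (3.2), which is (3.4).

For $z\in\vec W$, inequality (3.5) with $\phi=Mz$ gives $\pm M(z-RMz)\le C\|Mz\|_2\,s$. Hence $\ell(z-RMz)=0$ by (3.2). This says that $\langle\lambda^*,Mz\rangle=\ell(z)$, which is the second line of (3.3). The first line holds by definition. □

### 3.2. Uniqueness of the Solution

**Theorem 3.4.** *The quadruple $(y^*,u^*,p^*,\lambda^*)$ is the only solution of (3.3).*

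*Proof.* Let $(y,u,p,\lambda)$ be a solution. For feasible $v$ we have $M(v-y)\le\psi-My$, so (3.3) and (3.4) give

$$(y_d,v-y)-a(y,v-y)=\langle\lambda,M(v-y)\rangle\le0 .$$

By Theorem 3.1, $y=y^*$. Consequently $u=u^*$, $p=p^*$, and $\langle\lambda,Mz\rangle=\ell(z)$ for all $z\in\vec W$.

Let $\phi\in W^m$. By (3.5), both functions $\pm(\phi-MR\phi)/(1+C\|\phi\|_2)$ are allowed in (3.4). Therefore $\langle\lambda,\phi\rangle=\langle\lambda,MR\phi\rangle=\ell(R\phi)$. □

### 3.3. The Slater Case

**Theorem 3.5.** *Let $\psi>0$. Then $\lambda^*$ is represented by a finite nonnegative $\mathbb R^m$-valued measure $\mu$ on $\Omega$. If (3.3) is posed with $\lambda\in C(\overline\Omega,\mathbb R^m)^*$ and with integrals as pairings, its unique solution is $(y^*,u^*,p^*,\mu)$, with $\mu(\partial\Omega)=0$.*

*Proof.* Let $\phi\in W^m$ and $\|\phi\|_\infty\le\min_i\psi_i$. Then $\pm\phi-My^*\le s$, so (3.4) gives

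$$|\langle\lambda^*,\phi\rangle|\le\langle\lambda^*,My^*\rangle .$$

Thus $\lambda^*$ is bounded for the maximum norm on the dense subspace $W^m$ of $C_0(\Omega,\mathbb R^m)$. By the Riesz theorem it is represented by a unique finite measure $\mu$ on $\Omega$, and $\mu\ge0$ because $\lambda^*\ge0$.

Take $\phi=\zeta_ks$ in (3.4), where $\zeta_k\in C_c^\infty(\Omega)$, $0\le\zeta_k\le1$ and $\zeta_k\to1$ pointwise. Dominated convergence gives $\int s\cdot d\mu=0$. So $(y^*,u^*,p^*,\mu)$ is a solution.

Conversely, any solution with a measure $\lambda$ satisfies (3.4). By Theorem 3.4, its first three components are $y^*,u^*,p^*$, and $\lambda=\mu$ in $\Omega$. Since $\int s\cdot d\lambda=0$ and $s=\psi>0$ on $\partial\Omega$, also $\lambda(\partial\Omega)=0$. □

## 4. Semi-Smooth Newton Method

After the substitution $u=\Lambda y$, the functional of Problem 1.2 is strongly convex and continuously differentiable on $\vec W$. Its unique minimizer $y_\gamma$ is characterized by

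$$a(y_\gamma,z)+(\lambda_\gamma,Mz)=(y_d,z)\quad\text{for all }z\in\vec W,\qquad\lambda_\gamma=\gamma(My_\gamma-\psi)^+ . \tag{4.1}$$

The control is $u_\gamma=\Lambda y_\gamma$, and the adjoint state is $p_\gamma=\alpha u_\gamma$.

### 4.1. The Limit $\gamma\to\infty$

**Theorem 4.1.** *As $\gamma\to\infty$, we have $y_\gamma\to y^*$ in $\vec W$, $(u_\gamma,p_\gamma)\to(u^*,p^*)$ in $L^2$, and $(\lambda_\gamma,\psi-My_\gamma)\to0$. Moreover, with $C$ independent of $\gamma$,*

$$\|\lambda_\gamma-\lambda^*\|_{(W^m)^*}\le C\|y_\gamma-y^*\|_2 .$$

*Proof.* Put $e_\gamma=y_\gamma-y^*$. Equation (4.1) reads $a(e_\gamma,z)+(\lambda_\gamma,Mz)=\ell(z)$. Take $z=e_\gamma$ and use $Me_\gamma=s+(My_\gamma-\psi)$ to obtain

$$a(e_\gamma,e_\gamma)+(\lambda_\gamma,s)+\gamma\|(My_\gamma-\psi)^+\|^2=\ell(e_\gamma). \tag{4.2}$$

The three terms on the left are nonnegative. Hence $e_\gamma$ is bounded in $\vec W$, and $\|(My_\gamma-\psi)^+\|\to0$. By weak lower semicontinuity, every weak cluster point $e$ of $e_\gamma$ as $\gamma\to\infty$ satisfies $Me\le s$, so $\ell(e)\le0$ by (3.2).

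It follows that $\limsup\ell(e_\gamma)\le0$, and all three terms in (4.2) tend to zero. The first gives the convergence of $y_\gamma$, $u_\gamma$ and $p_\gamma$. The third equals $(\lambda_\gamma,My_\gamma-\psi)$.

For $\phi\in W^m$, the choice $z=R\phi$ together with (3.6) gives

$$(\lambda_\gamma,\phi)-\langle\lambda^*,\phi\rangle=(\lambda_\gamma,\phi-MR\phi)-a(e_\gamma,R\phi).$$

By Lemma 3.2 and $\lambda_\gamma\ge0$, the right side has modulus at most $C\|\phi\|_2\big((\lambda_\gamma,s)+\|e_\gamma\|_2\big)$. Finally, $(\lambda_\gamma,s)\le\ell(e_\gamma)\le C\|e_\gamma\|_2$ by (4.2). □

### 4.2. The Algorithm and Its Super-linear Convergence

Fix $\gamma>0$. Given $y^k$, let $\chi^k$ be the diagonal matrix whose $i$th entry is the characteristic function of $\{M_i^Ty^k>\psi_i\}$. The Newton step for (4.1) determines $y^{k+1}\in\vec W$ from

$$a(y^{k+1},z)+(\lambda^{k+1},Mz)=(y_d,z)\quad\text{for all }z\in\vec W,\qquad\lambda^{k+1}=\gamma\chi^k(My^{k+1}-\psi), \tag{4.3}$$

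and sets $p^{k+1}=\alpha\Lambda y^{k+1}$. The step is well defined, because the form $a(y,z)+\gamma(\chi^kMy,Mz)$ is bounded and coercive.

**Theorem 4.2.** *Let $q>2$, and let $y^0$ be sufficiently close to $y_\gamma$ in $L^q$. Then the iterates converge to $(y_\gamma,p_\gamma,\lambda_\gamma)$, and*

$$\|y^{k+1}-y_\gamma\|_2+\|p^{k+1}-p_\gamma\|+\|\lambda^{k+1}-\lambda_\gamma\|=o\big(\|y^k-y_\gamma\|_{L^q}\big). \tag{4.4}$$

*Proof.* Write $\delta y,\delta p,\delta\lambda$ for the differences on the left. Put $g=My_\gamma-\psi$, $h=M(y^k-y_\gamma)$ and $\rho=\chi^kg-g^+$. Subtracting (4.1) from (4.3) gives

$$a(\delta y,z)+(\delta\lambda,Mz)=0,\qquad\delta\lambda=\gamma(\chi^kM\delta y+\rho).$$

The choice $z=\delta y$ yields $\|\delta y\|_2\le C\|\rho\|$. Hence the whole left side of (4.4) is at most $C\|\rho\|$, with $C$ independent of $y^k$.

The function $\rho_i$ vanishes outside $E_i=\{0<|g_i|\le|h_i|\}$, and $|\rho_i|\le|h_i|$. For every $t>0$,

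$$|E_i|\le|\{0<|g_i|\le t\}|+t^{-2}\|h_i\|^2 .$$

The first term tends to zero with $t$, so $|E_i|\to0$ as $\|h\|_{L^q}\to0$. Hölder's inequality now gives

$$\|\rho_i\|\le|E_i|^{1/2-1/q}\|h_i\|_{L^q}=o(\|h\|_{L^q}).$$

This proves (4.4). Since $H^2$ embeds in $L^q$, each step at least halves a sufficiently small $L^q$ error, and convergence follows. □

*Remark 4.1.* We have $\delta p=-T^*(\delta y+M^T\delta\lambda)$, where $T^*$ is the $L^2$-adjoint of $T=\Lambda^{-1}$. The proof in [8] estimates $\delta p$ in $H^2$, tacitly using that $T^*$ maps $L^2$ boundedly into $H^2$. Under that hypothesis, (4.4) also holds with $\|\delta p\|_2$ in place of $\|\delta p\|$.
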